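# Pre-Leontief functions and coordinatewise infima

Claude

*Autonomous unpublished manuscript*

## Introduction

In [10] Tamir proved that a nonempty feasible region defined by a continuous pre-Leontief function has a least element. His proof chooses, by compactness, a feasible point nearest to the lower bound. It then shows that the coordinatewise minimum of two feasible points is feasible, and concludes by contradiction.

This note proves the same theorem in one step, by checking each constraint at the coordinatewise infimum of the region. The check consists of one inequality and a limit in one real variable. It uses neither compactness nor closure of the region under minima.

We then show that the argument needs only a one-sided semicontinuity of each component in one variable. For pre-Leontief functions bounded below on bounded sets, this condition is also necessary if all nonempty feasible regions are to have least elements. The note ends with complementarity in the continuous case.

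**Definition** ([10]): Write $R^n_+$ for the nonnegative orthant and $e_j$ for the $j$th unit vector, and order vectors coordinatewise. A function $f=(f_1,\dots,f_m):R^n_+\to R^m$ is *pre-Leontief* if each component $f_i$ can be assigned an index $k(i)\in\{1,\dots,n\}$ so that

$$f_i(x+te_j)\le f_i(x)\qquad\text{whenever } x\in R^n_+,\ t\ge 0,\ j\ne k(i).$$

The *Z-functions* are the case $m=n$, $k(i)=i$.

Nothing is assumed about the monotonicity of $f_i$ in $x_{k(i)}$, and several components may share an index. For $q\in R^m$ and $a\in R^n_+$ the feasible region is

$$X^+_{q,a}=\{x \mid x\ge a,\ f(x)+q\ge 0\}.$$

A *least element* of this set is a member $z$ such that $z\le x$ for every member $x$.

The linear case was treated by Cottle and Veinott [2]. For Z-functions, Tamir had earlier obtained the following result by an iterative method.

**Theorem 1** ([9]): If $f$ is a continuous Z-function and $X^+_{q,0}\neq\emptyset$, then $X^+_{q,0}$ has a least element $z$, and $z'(f(z)+q)=0$.

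None of these results is used below, and Theorem 1 will be recovered at the end. We begin with the main theorem of [10], which has the same number there.

## Feasibility of the Infimum

**Theorem 2** (Tamir): Suppose that $f:R^n_+\to R^m$ is continuous and pre-Leontief, $q\in R^m$ and $a\in R^n_+$. If $X=X^+_{q,a}$ is nonempty, then it has a least element.

**Proof:**

Put $z_j=\inf\{x_j\mid x\in X\}$ for each $j$. Then $a\le z\le x$ for all $x\in X$, so we need only show that $f(z)+q\ge0$.

Fix $i$ and let $k=k(i)$. For $x\in X$, lowering each $x_j$ with $j\ne k$ to $z_j$ cannot decrease $f_i$. Thus

$$f_i(z_1,\dots,z_{k-1},\,x_k,\,z_{k+1},\dots,z_n)\ \ge\ f_i(x)\ \ge\ -q_i. \tag{1}$$

By the definition of $z_k$, we can choose $x\in X$ with $x_k$ arbitrarily close to $z_k$. Continuity now gives $f_i(z)\ge -q_i$. ∎

We compare this with the other proofs known to us.

- The proof in [10] needs three facts: $X$ is closed, an auxiliary objective attains its minimum on $X$, and $X$ is closed under pairwise minima. The textbook argument for Z-matrices [1, Section 3.11] has the same three parts, with a positive linear objective in place of the distance. None of the three is needed above.
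- One can avoid the objective by choosing, for each $j$, a feasible point whose $j$th coordinate is nearly $z_j$, and taking the minimum of these $n$ points. This still requires closure under pairwise minima, its extension to $n$ points, and closedness of $X$.
- The iterative method of [9] requires a convergence proof and, for general pre-Leontief functions, the reduction to Z-functions given in [10].

The first two routes construct points that satisfy all the constraints at once, and this is the work that (1) saves. The point on its left side is required to satisfy only the $i$th constraint.

The idea of testing the infimum directly is not new. It is the first step in the proof of the Knaster–Tarski fixed point theorem [11], where the infimum of $\{x\mid x\ge T(x)\}$, for isotone $T$, is shown to belong to that set. That theorem has been extended to maps whose components are monotone in the off-diagonal variables and satisfy one-sided conditions in the diagonal one. See Hu [5], Schmidt [8], Milgrom and Roberts [7], Guillerme [4] and Uhl [12].

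These fixed point results, which concern one equation for each variable, are the closest earlier work in method. We have not compared their proofs with ours line by line, and a form of (1) may well occur in them. Also, (1) implies that a violated constraint cannot be repaired by raising only the variables other than $x_{k(i)}$. This is the notion of a forbidden index used by Garg [3]. What we offer is the direct application of these ideas to Tamir's theorem, for arbitrary $m$ and $k(\cdot)$, with no reduction to a square system or a fixed point problem.

Continuity entered the proof only in its last sentence. The next theorem isolates what was used there, namely

$$\limsup_{t\downarrow0} f_i(x+te_{k(i)})\le f_i(x)\qquad\text{for all } x\in R^n_+,\ i=1,\dots,m. \tag{2}$$

**Theorem 3:** Let $f:R^n_+\to R^m$ be pre-Leontief. If (2) holds, then every nonempty $X^+_{q,a}$, with $q\in R^m$ and $a\in R^n_+$, has a least element. The converse is true provided that each $f_i$ is bounded below on bounded sets.

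**Proof:**

Assume (2) and define $z$ as before. Inequality (1) was obtained without continuity. If $x_k=z_k$ for some $x\in X$, it gives $f_i(z)\ge-q_i$ at once. Otherwise it gives $f_i(z+te_k)\ge -q_i$ for arbitrarily small $t>0$, and (2) yields the same conclusion. Hence $z$ is the least element.

For the converse, suppose that (2) fails for the index $i$ at the point $a$. Then there are a number $c>f_i(a)$ and points $x^\nu=a+t_\nu e_{k(i)}$, with $t_\nu\downarrow0$, such that $f_i(x^\nu)\ge c$ for all $\nu$. Set

$$q_i=-c,\qquad q_l=-\inf_\nu f_l(x^\nu)\quad(l\ne i).$$

These numbers are finite by the boundedness assumption, and every $x^\nu$ lies in $X^+_{q,a}$. A least element would lie between $a$ and each $x^\nu$, and so would equal $a$. But $f_i(a)+q_i<0$. Thus $X^+_{q,a}$ is nonempty and has no least element. ∎

Under (2) the region need not be closed. The direct proof therefore works in cases where the compactness step of [10] is unavailable.

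**Example 1:** Take $a=0$, $q=(-1,-1)$ and

$$f(x_1,x_2)=\left(x_1-\tfrac12\lfloor x_2\rfloor,\ \ x_2-\tfrac12\lfloor x_1\rfloor\right).$$

This is a Z-function satisfying (2). The points $(3/2,s)$ with $3/2\le s<2$ are feasible, but their limit $(3/2,2)$ is not. The constraints force $x\ge(1,1)$, and then $x\ge(3/2,3/2)$. So $(3/2,3/2)$ is the least element.

## Complementarity of the Least Element

For completeness we derive the complementarity property of [10]. The argument is the standard perturbation used for Z-matrices (see [1, Section 3.11]), and it requires no algorithm. For the relation between least elements and complementarity in Banach lattices, see Riddell [6].

As in [10], let $I(j)$ be the set of those $i$ for which $f_i$ fails to be nonincreasing in $x_j$. Note that $i\in I(j)$ implies $k(i)=j$.

**Theorem 4:** Let $f$ be continuous and pre-Leontief, and let $z$ be the least element of $X^+_{q,a}$. If $z_j>a_j$, then $f_i(z)+q_i=0$ for some $i\in I(j)$.

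**Proof:**

Suppose instead that $f_i(z)+q_i>0$ for every $i\in I(j)$. For small $t>0$ we have $z-te_j\ge a$, and by continuity these finitely many inequalities persist at $z-te_j$. For $i\notin I(j)$ we have $f_i(z-te_j)\ge f_i(z)\ge -q_i$. Hence $z-te_j$ is feasible, which is impossible because $z$ is least. ∎

For a Z-function, $I(j)\subseteq\{j\}$. With $a=0$, Theorems 2 and 4 therefore give a least element satisfying $z_j(f_j(z)+q_j)=0$ for every $j$. This proves Theorem 1.
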